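\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Direct Derivation of Charge-Balanced Time-Optimal Stimuli for Phase Models of Spiking Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the shortest and longest inter-spike times of the phase model $\dot\theta=\omega+Z(\theta)u$ under a stimulus with $|u|\le M$ and zero net charge. Dasanayake and Li described the optimal stimuli by means of the maximum principle. We derive them from one algebraic identity and the intermediate value theorem, for every Lipschitz periodic phase response curve $Z$ and every $M>0$. The argument gives existence and global optimality together. If $M\min|Z|<\omega$, and in particular if $Z$ has a zero, the minimum time is attained by a bang-bang control that switches on one level set of $Z$. If $M\max|Z|<\omega$, the maximum time is attained by such a control with the signs reversed. In every other case the extreme time is attained by a bang-singular-bang control, except that the delay is unbounded when $MZ$ takes both values $\pm\omega$. An example shows that the minimum-time control need not be bang-bang when $M\min|Z|>\omega$, so that the earlier statement requires a correction in this range.
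\end{abstract}

\section{Introduction}

An injected current can advance or delay the next spike of a periodically firing neuron. In clinical stimulation this current must be of limited amplitude, and its integral over a cycle should vanish, since residual charge harms both tissue and electrodes \cite{Merrill05}. It is then natural to ask how far a spike can be moved under these two restrictions, and by which waveform.

Phase models \cite{Brown04} reduce this question to the control of a scalar equation. They have been used to design stimuli of least energy \cite{Moehlis06}, also under charge balance \cite{Danzl10,Dasanayake11}, a constraint that has lately been studied for linear systems as well \cite{Ruan26}. Nabi and Moehlis \cite{Nabi12} found the extreme inter-spike times of several phase models under small bounded inputs. The closest work to ours is that of Dasanayake and Li \cite{Dasanayake12}, who treated a general phase response curve (PRC) and an arbitrary amplitude bound. (Our comments refer to the arXiv version of that paper.) Their main result has three parts.
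\begin{enumerate}
\item[(a)] The minimum-time control is bang-bang. It switches where the PRC crosses a single level, which is fixed by charge balance, and the slope of the PRC gives the direction of each switch.
\item[(b)] The maximum-time control has the reversed form as long as the input is too weak to stop the phase.
\item[(c)] For stronger inputs it is bang-singular-bang, with the phase held at a critical point of the PRC. For the Hodgkin--Huxley model they also observe that the delay is unbounded once holding currents of both signs are allowed.
\end{enumerate}
Their derivation applies the maximum principle, differentiates the switching function repeatedly to find the singular arcs, and then compares the surviving candidates. The existence of an optimal control is taken for granted.

In this paper, we replace that derivation by an exact formula for the difference between the spiking time of an arbitrary control and that of a candidate. The formula is an integral whose sign can be read off. No adjoint equation, derivative of the PRC, comparison of extremals or existence theorem is needed, and the competing trajectories may stop or run backward. We prove (b) and (c) for every Lipschitz PRC, with the exact condition for unbounded delay. Statement (a) is false without a hypothesis. We prove it whenever the PRC has a zero, and more generally unless the input can reverse the phase at every point of the cycle. In that remaining case we find the optimal control as well.

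The ideas behind the proof are classical. Subtracting an exact differential to leave an integrand of one sign is the verification method of Carath\'eodory and Krotov \cite{Krotov96}, and is related to Miele's use of Green's theorem in the plane \cite{Miele62}. Choosing a threshold, and splitting its level set to meet a constraint, is the device of the Neyman--Pearson lemma and the bathtub principle \cite[Theorem 1.14]{Lieb01}. Tanaka \cite{Tanaka14} proved global optimality of charge-balanced square waves for the averaged entrainment problem by H\"older's inequality, in a similar spirit. The optimal waveforms in (a)--(c) are those of \cite{Dasanayake12}. What we add is the short proof, the description of all optimal controls, and the correction to (a).

Section~\ref{sec:toc} contains the identity and the two main theorems. Section~\ref{sec:ex} treats the SNIPER and Hodgkin--Huxley models and gives the counterexample to (a). Section~\ref{sec:range} shows that every time between the two extremes can be realized.

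\section{Charge-Balanced Time-Optimal Control of a General Phase Model}
\label{sec:toc}

Fix $\omega>0$, $M>0$ and a Lipschitz, $2\pi$-periodic function $Z$. A measurable control $u:[0,T]\to[-M,M]$ is \emph{admissible}, with spiking time $T$, if
\begin{equation}\label{eq:model}
\dot\theta=\omega+Z(\theta)u,\qquad \theta(0)=0,\qquad \theta(T)=2\pi,\qquad \int_0^T u\,dt=0 .
\end{equation}
Controls that agree almost everywhere are identified. We write
\[
r=\omega/M,\qquad T_0=2\pi/\omega .
\]
The candidates are built from two kinds of motion.

A \emph{feedback} is a $2\pi$-periodic Borel function $v:\mathbb R\to[-M,M]$ with $\inf(\omega+Zv)>0$. The control $u=v(\theta)$ carries the phase from $0$ to $2\pi$ in time $T_v$ and delivers the charge $Q_v$, where
\begin{equation}\label{eq:TQ}
T_v=\int_0^{2\pi}\frac{d\theta}{\omega+Zv},\qquad
Q_v=\int_0^{2\pi}\frac{v\,d\theta}{\omega+Zv}.
\end{equation}

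A \emph{hold} at a phase $a$ with $|Z(a)|\ge r$ is the constant input $-\omega/Z(a)$. It respects the amplitude bound and keeps the phase at $a$. At a critical point of $Z$ it is the singular control of \cite{Dasanayake12}.

\subsection{An Identity for the Spiking Time}

\begin{lem}\label{lem:id}
For every feedback $v$, every $\alpha\in\mathbb R$ and every admissible control $u$ with spiking time $T$,
\begin{equation}\label{eq:id}
T=T^*+\int_0^T\frac{(Z-\alpha)(v-u)}{\omega+Zv}\,dt,
\qquad\text{where}\quad T^*=T_v+\frac{\alpha}{\omega}\,Q_v .
\end{equation}
Here $Z$ and $v$ are evaluated along the trajectory $\theta(t)$ of $u$.
\end{lem}

\begin{proof}
Expanding both sides shows that
\[
(\omega+\alpha u)(\omega+Zv)=(\omega+\alpha v)(\omega+Zu)+\omega(Z-\alpha)(v-u).
\]
Divide by $\omega+Zv$, replace $\omega+Zu$ by $\dot\theta$, and integrate over $[0,T]$. By charge balance the left side becomes $\omega T$. By the substitution rule (\ref{eq:chain}) of the Appendix, the first term on the right becomes
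\[
\int_0^{2\pi}\frac{\omega+\alpha v}{\omega+Zv}\,d\theta=\omega T_v+\alpha Q_v . \qedhere
\]
\end{proof}

It remains to choose $v$ and $\alpha$ so that the integrand in (\ref{eq:id}) has one sign and $T^*$ is the spiking time of an admissible control. We use two constructions.

\subsubsection{Bang-Bang Controls}

Let $\sigma=\pm1$ and $|\alpha|<r$. A \emph{threshold law} of sign $\sigma$ and level $\alpha$ is a feedback with values $\pm M$ such that
\begin{equation}\label{eq:law}
v=\sigma M\sgn(Z-\alpha)\qquad\text{wherever } Z\ne\alpha .
\end{equation}
It is \emph{balanced} if $Q_v=0$. In that case $u=v(\theta)$ is admissible, with spiking time $T_v=T^*$.

\begin{lem}\label{lem:bal}
A balanced threshold law of sign $\sigma$ exists if $\sigma=1$ and $\min|Z|<r$, and also if $\sigma=-1$ and $\max|Z|<r$.
\end{lem}

\begin{proof}
For $|\beta|<r$ and $c\in[0,2\pi]$, split $[0,2\pi)$ into
\[
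E=\{Z>\beta\}\cup\{Z=\beta,\ \theta<c\}
\]
and its complement $F$. Put $v=\sigma M$ on $E$ and $v=-\sigma M$ on $F$. Then
\[
q(\beta,c):=\sigma Q_v=\int_E\frac{d\theta}{r+\sigma Z}-\int_F\frac{d\theta}{r-\sigma Z}.
\]
The denominators equal $(\omega+Zv)/M$. They are at least $r-|\beta|$ if $\sigma=1$, and at least $r-\max|Z|$ if $\sigma=-1$. Hence $v$ is a threshold law, and we need a zero of $q$.

First, $q(\beta,0)<0$ for $\beta$ near $r$. If $\max Z<r$, this holds because $E$ is then empty. Otherwise $\sigma=1$, and $Z$ takes the value $r$ as well as smaller values. So some interval on which $Z<r$ has an endpoint $\theta_0$ with $Z(\theta_0)=r$. On it, $0<r-Z\le L|\theta-\theta_0|$, where $L$ is a Lipschitz constant. The second integral therefore tends to infinity as $\beta\uparrow r$, while the first is at most $2\pi/r$ for $\beta\ge0$. In the same way, with $E$ and $F$ exchanged, $q(\beta,0)>0$ for $\beta$ near $-r$.

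Thus $\alpha=\sup\{\beta:q(\beta,0)>0\}$ lies in $(-r,r)$. By dominated convergence, $q(\beta,0)$ tends to $q(\alpha,0)$ as $\beta\downarrow\alpha$ and to $q(\alpha,2\pi)$ as $\beta\uparrow\alpha$. It follows that $q(\alpha,0)\le0\le q(\alpha,2\pi)$. As $q(\alpha,c)$ is continuous in $c$, it has a zero.
\end{proof}

\subsubsection{Bang-Singular-Bang Controls}

Let $\alpha=Z(a)$ with $a\in[0,2\pi)$ and $|\alpha|\ge r$, and let $\varepsilon=\sgn\alpha$. Suppose that $\varepsilon Z>-r$ everywhere, so that the constant $v\equiv\varepsilon M$ is a feedback. The \emph{holding control of level} $\alpha$ follows $v$ up to the phase $a$, holds there for the time
\[
h=\frac{\alpha}{\omega}\,Q_v=\frac{|\alpha|}{r}\,T_v ,
\]
and then follows $v$ to $2\pi$. The hold delivers the charge $-h\omega/\alpha=-Q_v$. This control is therefore admissible, and its spiking time is
\begin{equation}\label{eq:hold}
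T_v+h=T^*=\Bigl(1+\frac{|\alpha|}{r}\Bigr)\int_0^{2\pi}\frac{d\theta}{\omega+\varepsilon MZ}.
\end{equation}
For this choice of $v$, the numerator in (\ref{eq:id}) is
\begin{equation}\label{eq:sign}
(Z-\alpha)(v-u)=(\varepsilon Z-|\alpha|)(M-\varepsilon u),\qquad\text{with } M-\varepsilon u\ge0 .
\end{equation}

\subsection{Charge-Balanced Minimum-Time Control}

\begin{thm}\label{thm:min}
The minimum spiking time is attained, as follows.
\begin{enumerate}
\item[I.] If $M\min|Z|<\omega$, balanced threshold laws of sign $+1$ exist, and each of them is a minimum-time control.
\item[II.] If $M\min|Z|\ge\omega$, let $\alpha$ be the value of $Z$ nearest to zero. The holding control of level $\alpha$ is a minimum-time control, and $T_{\min}$ is given by (\ref{eq:hold}).
\end{enumerate}
In either case, with the corresponding $v$ and $\alpha$, an admissible control $u$ is optimal if and only if
\begin{equation}\label{eq:eq}
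u(t)=v(\theta(t))\quad\text{for almost every $t$ with } Z(\theta(t))\ne\alpha .
\end{equation}
\end{thm}

\begin{proof}
In Case I, the law exists by Lemma~\ref{lem:bal}, and $(Z-\alpha)(v-u)\ge0$ by (\ref{eq:law}) and $|u|\le M$. In Case II, $Z$ has constant sign, so $\varepsilon Z\ge|\alpha|\ge r$. The holding control is then defined, and (\ref{eq:sign}) gives the same inequality. By (\ref{eq:id}), every admissible control has $T\ge T^*$, with equality exactly when (\ref{eq:eq}) holds. The stated control attains $T^*$.
\end{proof}

When $M\min|Z|=\omega$ the holding current is $-\varepsilon M$. A minimum-time control with values $\pm M$ thus exists whenever $M\min|Z|\le\omega$.

\subsection{Charge-Balanced Maximum-Time Control}

\begin{thm}\label{thm:max}
Exactly one of the following cases occurs.
\begin{enumerate}
\item[I.] $M\max|Z|<\omega$. Balanced threshold laws of sign $-1$ exist, and each of them is a maximum-time control.
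\item[II.] Exactly one of the inequalities $M\max Z\ge\omega$ and $M\min Z\le-\omega$ holds. Let $\alpha$ be the value of $Z$ farthest from zero. The holding control of level $\alpha$ is a maximum-time control, and $T_{\max}$ is given by (\ref{eq:hold}).
\item[III.] Both inequalities hold. Every $T\ge T_0$ is the spiking time of an admissible control.
\end{enumerate}
In Cases I and II, an admissible control is optimal if and only if (\ref{eq:eq}) holds.
\end{thm}

\begin{proof}
In Case I, the law exists by Lemma~\ref{lem:bal}, and $(Z-\alpha)(v-u)\le0$ by (\ref{eq:law}). In Case II, $-r<\varepsilon Z\le|\alpha|$. The holding control is then defined, and (\ref{eq:sign}) gives the same inequality. By (\ref{eq:id}), every admissible control has $T\le T^*$, with equality exactly when (\ref{eq:eq}) holds. The stated control attains $T^*$.

In Case III, choose $a,b\in[0,2\pi)$ with $Z(a)\ge r$ and $Z(b)\le-r$, and let $s\ge0$. Apply $u=0$, except for a hold of length $sZ(a)$ at $a$ and a hold of length $s|Z(b)|$ at $b$. The two holds deliver the charges $-s\omega$ and $s\omega$, and the spiking time is $T_0+s\,(Z(a)+|Z(b)|)$.
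\end{proof}

The trajectories constructed above are nondecreasing and first reach $2\pi$ at the final time. The extreme times are therefore the same if $T$ is required to be the time of the first spike. If the phase is confined to $[0,2\pi]$ and holds at $2\pi$ are allowed, the proofs apply to any Lipschitz $Z$ on that interval. This covers fitted PRCs that are not exactly periodic.

\subsection{Synthesis and Uniqueness of the Optimal Controls}

As in \cite{Dasanayake12}, let $X$ and $Y$ denote arcs with $u=-M$ and $u=M$. In Case I of either theorem, suppose that $Z=\alpha$ at only finitely many phases in a cycle. By (\ref{eq:law}), the switches are the phases $\theta_1<\dots<\theta_n$ in $(0,2\pi)$ at which $Z-\alpha$ changes sign. The minimum-time control passes from $X$ to $Y$ at an upward crossing and from $Y$ to $X$ at a downward crossing. The maximum-time control does the opposite. Put $\theta_0=0$ and $\theta_{n+1}=2\pi$, and let $u_i=\pm M$ be the value of the control on $(\theta_i,\theta_{i+1})$. Then
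\begin{equation}\label{eq:switch}
Z(\theta_1)=\dots=Z(\theta_n)=\alpha,\qquad
\sum_{i=0}^{n}\int_{\theta_i}^{\theta_{i+1}}\frac{u_i\,d\theta}{\omega+u_iZ}=0 .
\end{equation}
These are the switching equations of \cite{Dasanayake12}. The theorems show that any solution with $|\alpha|<r$ and the signs (\ref{eq:law}) is globally optimal.

\begin{prop}\label{prop:uniq}
In Case I of either theorem, if the set $\{Z=\alpha\}$ has measure zero, the optimal control is unique. In Case II of either theorem, if $Z=\alpha$ at finitely many phases of $[0,2\pi]$, every optimal control equals $\varepsilon M$ apart from holds at those phases, of total length $h$.
\end{prop}

\begin{proof}
Let $u$ be optimal, so that (\ref{eq:eq}) holds.

In Case I, almost everywhere, $\dot\theta=\omega+Zv$ where $Z\ne\alpha$ and $\dot\theta\ge M(r-|\alpha|)$ where $Z=\alpha$. So $\dot\theta$ has a positive lower bound. Applying (\ref{eq:chain}) to the indicator function of $\{Z=\alpha\}$ shows that no time is spent in this set. Hence $u=v(\theta)$ almost everywhere. Now (\ref{eq:chain}) gives $t=\int_0^{\theta(t)}(\omega+Zv)^{-1}d\theta$, which determines the trajectory and the control.

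In Case II, $\dot\theta=0$ almost everywhere on each level set of $\theta$, and hence at almost all times with $Z(\theta)=\alpha$. At those times $u=-\omega/\alpha$. At almost all other times $u=\varepsilon M$ and $\dot\theta>0$. Thus $\theta$ is nondecreasing, and it rests at each phase with $Z=\alpha$ during a single, possibly trivial, interval. By (\ref{eq:chain}) the motion takes the time $T_v$, which leaves $T^*-T_v=h$ for the holds.
\end{proof}

\section{Examples}
\label{sec:ex}

\subsection{SNIPER Phase Model}

Let $Z=z_d(1-\cos\theta)$ with $z_d>0$. Since $Z(0)=0$, Case I of Theorem~\ref{thm:min} applies for every $M$. A balanced law takes each of its two values on a set of positive measure, so $0<\alpha<2z_d$. The unique minimum-time control is therefore $XYX$, with switches at $\gamma$ and $2\pi-\gamma$, where $0<\gamma<\pi$, $Z(\gamma)<r$ and
\[
\int_0^\gamma\frac{d\theta}{\omega-MZ}=\int_\gamma^\pi\frac{d\theta}{\omega+MZ}=\frac{T_{\min}}4 .
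\]
For $M<\omega/(2z_d)$ the unique maximum-time control is $YXY$. Its switches and its spiking time satisfy the same equations with $-M$ in place of $M$. For $M\ge\omega/(2z_d)$ it is $Y$-singular-$Y$, with the hold at $\theta=\pi$. The integral in (\ref{eq:hold}) then equals $2\pi/\sqrt{\omega(\omega+2Mz_d)}$, so
\[
T_{\max}=T_0\sqrt{1+2Mz_d/\omega}.
\]

\subsection{Hodgkin--Huxley Phase Model}

Consider a PRC of the shape described in \cite{Dasanayake12} for this model. Starting from $Z(0)=0$, it falls strictly to a negative minimum, rises strictly to a positive maximum, and falls strictly back to zero. By (\ref{eq:law}), the minimum-time control is $YXY$ if its level is negative, $XYX$ if its level is positive, and $XY$ if its level is zero. For the bang-bang maximum-time control, the same holds with $X$ and $Y$ exchanged.

The holding currents reported in \cite{Dasanayake12} are $-2.15$ at the maximum of the PRC and $3.50$ at its minimum, in $\mu\mathrm{A\,cm^{-2}}$. With these values, Theorem~\ref{thm:max} gives a bang-bang control for $M<2.15$, a $Y$-singular-$Y$ control for $2.15\le M<3.50$, and unbounded delay for $M\ge3.50$. These are the three regimes found there.

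\subsection{A Phase Model with a Singular Minimum-Time Control}

Let $\omega=1$, $M=2$ and $Z=2+\cos\theta$. Case II of Theorem~\ref{thm:min} applies with $\alpha=1$, a value taken only at $\theta=\pi$, and
\[
T_v=\int_0^{2\pi}\frac{d\theta}{5+2\cos\theta}=\frac{2\pi}{\sqrt{21}},\qquad h=2T_v,\qquad T_{\min}=\frac{6\pi}{\sqrt{21}} .
\]
By Proposition~\ref{prop:uniq}, the only minimum-time control equals $2$ while the phase moves and $-1$ during a hold at $\pi$. It is not bang-bang. The same conclusion holds whenever $M\min|Z|>\omega$ and $|Z|$ attains its minimum at finitely many phases of a cycle.

In \cite{Dasanayake12}, singular arcs are discarded from the minimum-time problem because the phase does not advance on them. A hold also returns charge, however. If the input can reverse the phase everywhere, the best place to return that charge is where the phase is least sensitive. This case does not arise for a PRC with a zero.

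\section{The Range of Feasible Spiking Times}
\label{sec:range}

\begin{prop}
The spiking times of admissible controls form the interval $[T_{\min},T_{\max}]$ in Cases I and II of Theorem~\ref{thm:max}, and the interval $[T_{\min},\infty)$ in Case III.
\end{prop}

\begin{proof}
The zero control realizes $T_0$. By the two theorems, it suffices to realize all times between $T_0$ and the time $T^*$ of an optimal control constructed above. That control consists of a feedback $v$ and a hold of length $h$, with $h=0$ in the bang-bang case. For $0<s\le1$ put
\[
v_s=\frac{s\omega\,v}{s\omega+(1-s)(\omega+Zv)} .
\]
Then $|v_s|\le|v|$, and
\[
\frac1{\omega+Zv_s}=\frac{1-s}{\omega}+\frac{s}{\omega+Zv},\qquad
\frac{v_s}{\omega+Zv_s}=\frac{s\,v}{\omega+Zv}.
\]
So $v_s$ is a feedback with time $(1-s)T_0+sT_v$ and charge $sQ_v$. Together with a hold of length $sh$ at the original holding phase, it gives an admissible control with spiking time $(1-s)T_0+sT^*$.
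\end{proof}

\section{Conclusion and Future Work}

For a Lipschitz periodic PRC and any amplitude bound, the charge-balanced time-optimal stimuli follow from the sign of the integrand in (\ref{eq:id}). The identity also gives the exact time lost by any other admissible stimulus. All of these results concern the phase model. Its agreement with the full Hodgkin--Huxley equations is examined numerically in \cite{Dasanayake12} and is not addressed here. Our proof uses the fact that a bounded Borel function of a single phase has a primitive, and a different argument would be needed for several neurons driven by a common input.

\appendix
\section{Facts on Lipschitz Trajectories}

\emph{Substitution.} If $\theta$ is Lipschitz, not necessarily monotone, and $g$ is a bounded Borel function, then
\begin{equation}\label{eq:chain}
\int_0^t g(\theta(s))\,\dot\theta(s)\,ds=\int_{\theta(0)}^{\theta(t)}g(x)\,dx .
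\end{equation}
For continuous $g$ this is the fundamental theorem of calculus. Both sides pass to bounded pointwise limits in $g$, so the formula extends to all bounded Borel functions.

\emph{Trajectory of a feedback.} The function $x\mapsto\int_0^x(\omega+Zv)^{-1}d\theta$ is increasing and bi-Lipschitz. Its inverse $\theta(t)$ therefore satisfies $\dot\theta=\omega+Z(\theta)v(\theta)$ almost everywhere, and reaches $2\pi$ at time $T_v$. By (\ref{eq:chain}) with $g=v/(\omega+Zv)$, the charge delivered is $Q_v$.

\emph{Level sets.} All but countably many points of a level set of $\theta$ are accumulation points of that set. At such a point $\dot\theta$ is zero if it exists. Hence $\dot\theta=0$ almost everywhere on the level set.

\end{document}
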